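# Convergence of Rank-One Pursuit in $L_p$: A Rank-Counting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeatedly subtracting a best rank-one approximation from a function in $L_2([0,1]^2)$ produces its Schmidt expansion. Temlyakov asked whether the same procedure converges in $L_p$. We prove that it does for every $2\le p<\infty$, every function, and every choice of best approximations. We also bound its error by the best rank-$r$ error, and extend the convergence result to smooth convex objectives. For $1<p<2$ we do not settle the question. In that range we prove convergence on a dense $G_\delta$ set, and we determine the exponent of the worst-case decrease in one step.

## 1 Introduction

A simple way to build a low-rank approximation is to fit one rank-one term, subtract it, and repeat. Under the square loss this recovers the singular value decomposition [Schmidt, 1907]. Under other losses the terms are no longer orthogonal, and it is unclear whether they add up to the target.

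For the $L_p$ loss on $[0,1]^2$, the procedure is called the $L_p$-greedy algorithm with respect to the bilinear dictionary. Temlyakov [2003] asked whether it converges for every target. To our knowledge, no answer has been given for any $p\ne2$.

The general theory of greedy algorithms does not cover this problem. In Hilbert space, the pure greedy algorithm converges for every dictionary [Jones, 1987]. In $L_p$, convergence is known for the dual greedy algorithm, which chooses its terms by a different rule [Ganichev and Kalton, 2003]. For the best-approximation rule, weak convergence is known under a geometric condition that holds in $\ell_p$ but fails in $L_p[0,1]$ when $p\neq 2$ [Dilworth et al., 2008].

The same procedure appears in numerical analysis as the purely progressive proper generalized decomposition. It converges for smooth, strongly convex objectives on Hilbert spaces [Cancès et al., 2011]. Falcó and Nouy [2012] treat Banach spaces, but their result for $L_p$ with $p>2$ concerns a variant that updates earlier terms infinitely often.

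Our starting point is an idea of Yao and Kwok [2016]. They analyse rank-one pursuit through a short step along the leading singular pair of the gradient, so that any better step inherits the same guarantee. On a matrix with $m$ rows, this guarantee loses a factor of $1/m$, and it says nothing in infinite dimensions.

We show that at iteration $t$ one can replace $m$ by $t+r$, where $r$ is the rank of any good approximation of the target. Convergence then follows because $\sum_t 1/(t+r)$ diverges. The results are as follows.

- For $2\le p<\infty$, the algorithm always converges. It also matches every best-approximation rate $r^{-\alpha}$ with $\alpha$ below an explicit constant $c_p$.
- The same argument applies to smooth convex objectives, without strong convexity.
- For $p\ge2$, one step removes a fraction of order at least $1/r$ of the loss of a rank-$r$ function. For $1<p<2$, the worst-case fraction is $r^{-p/(2p-2)+o(1)}$. This is summable in $r$, so $p=2$ is the exact limit of the counting argument.

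**Notation:** Functions are real, $1<p<\infty$, and $q=p/(p-1)$. Unless stated otherwise, $\|\cdot\|$ is the $L_p$ norm, $|\cdot|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the duality pairing. We write $(u\otimes v)(x,y)=u(x)v(y)$. A function has rank at most $r$ if it is a sum of $r$ such products. The best rank-$r$ error of $O$ is
$$E_r(O)=\inf\{\|O-W\|:\operatorname{rank}W\le r\}.$$
It tends to zero as $r\to\infty$, because step functions are dense. For a functional $\phi$, let
$$s(\phi)=\sup\{\langle\phi,u\otimes v\rangle:\|u\|=\|v\|=1\}.$$
For $R\neq0$, the gradient of the norm at $R$ is $\phi_R=\operatorname{sign}(R)|R|^{p-1}/\|R\|^{p-1}$. It satisfies $\|\phi_R\|_q=1$ and $\langle\phi_R,R\rangle=\|R\|$.

## 2 Review: The $L_p$-Greedy Algorithm

Given a target $O\in L_p([0,1]^2)$, the procedure is shown in Algorithm 1.

> **Algorithm 1** The $L_p$-greedy algorithm.
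>
> 1. Set $X_0=0$ and $R_0=O$.
> 2. For $t=0,1,2,\dots$:
>    - choose $u_t,v_t\in L_p[0,1]$ minimizing $\|R_t-u_t\otimes v_t\|$;
>    - set $X_{t+1}=X_t+u_t\otimes v_t$ and $R_{t+1}=O-X_{t+1}$.

A minimizer exists (Lemma 8), but it need not be unique. We call any sequence of choices a *run*. Along a run, $\|R_t\|$ is nonincreasing, and the question is whether its limit is zero.

Jones's proof for $p=2$ uses $\sum_t\|u_t\otimes v_t\|^2<\infty$. For $p>2$, uniform convexity gives only summability of the $p$th powers. Our proof needs no bound on the sizes of the individual terms.

## 3 Rank-One Pursuit with $p\ge2$

### 3.1 A Reference Step

Following Yao and Kwok [2016], we compare each step with a short step in the rank-one direction best aligned with the gradient. Let $\gamma_t=s(\phi_{R_t})$. When $p=2$, this is their ratio of the largest singular value of the gradient to its Frobenius norm. All proofs are in the appendix.

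**Proposition 1.** *If $p\ge2$ and $R_t\ne0$, then*
$$\|R_{t+1}\|^2\le\Big(1-\frac{\gamma_t^2}{p-1}\Big)\|R_t\|^2 .$$

We need a lower bound on $\gamma_t$. When $p\neq2$, the gradient can have infinite rank even if the residual has rank two. We therefore test the gradient against a function of low rank.

Let $K_G<1.79$ be the real Grothendieck constant. Put $K_p=\min\{p-1,K_G\}$ for $p\ge2$, and $K_p=1$ for $p<2$.

**Proposition 2.** *Let $1<p<\infty$ and $\phi\in L_q([0,1]^2)$. If $Z\in L_p([0,1]^2)$ has rank at most $k$, then*
$$\langle\phi,Z\rangle\le K_p\sqrt k\;s(\phi)\,\|Z\|.$$

### 3.2 Convergence

If $W$ has rank $r$, then $W-X_t$ has rank at most $t+r$. When $W$ is close to $O$, this function is close to $R_t$, and Proposition 2 makes $\gamma_t^2$ at least of order $1/(t+r)$. This leads to the main result. Define
$$c_p=\frac1{2(p-1)K_p^2}.$$
Thus $c_2=1/2$, and $c_p\ge1/(6.5(p-1))$ for all $p\ge 2$.

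**Theorem 3.** *Let $2\le p<\infty$ and $O\in L_p([0,1]^2)$. Every run of Algorithm 1 converges:*
$$O=\sum_{t\ge0}u_t\otimes v_t\quad\text{in }L_p .$$
*Moreover, for $\lambda>1$ and integers $r\ge1$ and $T\ge S\ge0$,*
$$\|R_T\|\le\max\Big\{\lambda E_r(O),\ \Big(\frac{S+r}{T+r}\Big)^{\beta}\|R_S\|\Big\},\qquad \beta=c_p\Big(\frac{\lambda-1}{\lambda+1}\Big)^2. \tag{1}$$

Since $\|R_T\|\ge E_T(O)$, the rate in the following corollary cannot be improved under its hypothesis.

**Corollary 4.** *Let $p\ge 2$ and $0<\alpha<c_p$. If $E_r(O)=\mathcal O(r^{-\alpha})$, then $\|R_T\|=\mathcal O(T^{-\alpha})$ for every run.*

### 3.3 General Convex Objectives

The argument does not require the objective to be a norm, and the left factor can lie in a more general space.

**Definition 1.** A Banach space $\mathcal U$ has *type 2* with constant $\tau$ if $\mathbb E\|\sum_ig_iu_i\|^2\le\tau^2\sum_i\|u_i\|^2$ for every finite family $u_i\in\mathcal U$, where the $g_i$ are independent standard Gaussians.

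Let $V=L_p(\nu;\mathcal U)$, where $\nu$ is a measure, $2\le p<\infty$, and $\mathcal U$ has type 2. Rank-one elements are the maps $y\mapsto v(y)u$, and $s(\cdot)$ is defined as before.

Let $f:V\to\mathbb R$ be convex, with a gradient that is Lipschitz on bounded sets. Assume that $\{f\le f(0)\}$ lies in the ball of radius $D$ about zero. Choose $L$ so that $\nabla f$ is $L$-Lipschitz and bounded by $L$ on the ball of radius $D+1$.

**Theorem 5.** *Suppose that $X_0=0$, $\operatorname{rank}X_t\le t$, and*
$$f(X_{t+1})\le f(X_t)-\frac{s(\nabla f(X_t))^2}{2L}. \tag{2}$$
*This holds in particular if $X_{t+1}$ minimizes $f$ over all $X_t+u\otimes v$. Then, for $r,T\ge1$ and every $W$ of rank at most $r$,*
$$f(X_T)-f(W)\le\frac{2L\tau^2(p-1)(D+\|W\|)^2}{\log(1+T/r)}.$$
*Consequently $f(X_T)\to\inf_Vf$.*

One example is greedy approximation in the mixed norm $L_{p}(L_{p_1})$ with $2\le p,p_1<\infty$. Another is the parametric $p$-Laplace energy
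$$f(X)=\frac1p\int\!\!\int_\Omega a(x,y)\,|\nabla_xX|^p\,dx\,d\nu(y)-\langle b,X\rangle .$$
Here $\Omega$ is bounded, $\mathcal U=W_0^{1,p}(\Omega)$, $b\in V^*$, and $a$ is bounded above and away from zero. The minimizer $X_*$ satisfies $f(X)-f(X_*)\ge c\|X-X_*\|^p$. Hence the purely progressive decomposition that separates $x$ from $y$ converges in norm.

### 3.4 Discussion

For $p=2$, Proposition 2 is the familiar comparison between the nuclear and Frobenius norms. Its extension to $L_p$ is assembled from classical tools: Lewis's change of density, Gaussian averaging, and Grothendieck's inequality.

Related decompositions of low-rank matrices were used by Bhaskara et al. [2021] and Woodruff and Yasuda [2023] to analyse a different greedy scheme for the entrywise $\ell_p$ loss. Inequalities of the same shape serve as hypotheses in Temlyakov's [2014] analysis of the Chebyshev greedy algorithm, which refits all coefficients.

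Here the inequality is applied to a function containing the entire accumulated iterate, which removes the need for refitting. The exponent $1/2$ in Proposition 2 is essential, since any larger power of $k$ would lead to a convergent series.

## 4 Rank-One Pursuit with $1<p<2$

### 4.1 Decrease in One Step

For $p<2$, the loss has unbounded curvature at zero. The reference step then guarantees a relative decrease of order $\gamma_t^q$, where $q>2$. The following theorem shows that the best rank-one step does essentially no better in the worst case. Define
$$\rho_p(r)=\inf\Big\{1-\frac{E_1(O)^p}{\|O\|^p}:\ O\ne0,\ \operatorname{rank}O\le r\Big\}.$$

**Theorem 6.** *If $2\le p<\infty$, then $1/(8r)\le\rho_p(r)\le p/r$. If $1<p<2$, then*
$$(p-1)\,2^{-1/(p-1)}\,r^{-q/2}\le\rho_p(r)\le r^{-q/2+o(1)}\qquad(r\to\infty).$$

The examples for $p<2$ are low-rank matrices that vanish on at least half of every large submatrix. A rank-one term must then either live on a small submatrix or pay for moving many zero entries.

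These examples do not give a divergent run. They show that a convergence proof for $p<2$ must use more than the approximate rank of the residual.

### 4.2 Convergence

For $p<2$ we can prove convergence only for generic targets.

**Theorem 7.** *Let $1<p<2$. There is a dense $G_\delta$ subset of $L_p([0,1]^2)$ on which every run of Algorithm 1 converges to the target.*

## 5 Conclusion

The greedy Schmidt expansion converges in $L_p([0,1]^2)$ for all $2\le p<\infty$, which answers Temlyakov's question in this range. The proof combines a gradient-based reference step with a count of the rank, and it extends to smooth convex objectives. Convergence for every target when $1<p<2$ remains open. Our argument also does not cover products of three or more factors.

## References

- W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 102, 1975.
- A. Bhaskara, A. K. Ruwanpathirana, and M. Wijewardena. Additive error guarantees for weighted low rank approximation. *ICML*, 2021.
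- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 1970.
- E. Cancès, V. Ehrlacher, and T. Lelièvre. Convergence of a greedy algorithm for high-dimensional convex nonlinear problems. *Math. Models Methods Appl. Sci.*, 21, 2011.
- S. J. Dilworth, D. Kutzarova, K. L. Shuman, V. N. Temlyakov, and P. Wojtaszczyk. Weak convergence of greedy algorithms in Banach spaces. *J. Fourier Anal. Appl.*, 14, 2008.
- A. Falcó and A. Nouy. Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces. *Numer. Math.*, 121, 2012.
- P. Frankl and V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.*, 300, 1987.
- M. Ganichev and N. J. Kalton. Convergence of the weak dual greedy algorithm in $L_p$-spaces. *J. Approx. Theory*, 124, 2003.
- L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15, 1987.
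- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31, 1979.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.
- E. Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. *Math. Ann.*, 63, 1907.
- V. N. Temlyakov. Nonlinear methods of approximation. *Found. Comput. Math.*, 3, 2003.
- V. N. Temlyakov. Sparse approximation and recovery by greedy algorithms in Banach spaces. *Forum Math. Sigma*, 2, 2014.
- D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. *STOC*, 2023.
- Q. Yao and J. T. Kwok. Learning of generalized low-rank models: a greedy approach. arXiv:1607.08012, 2016.

## Appendix

### Best Rank-One Approximations

**Lemma 8.** *Let $1<p<\infty$.*

*(i) Every $R$ has a best rank-one approximation. If $R^{(j)}\to R$ and $h_j$ is best for $R^{(j)}$, then a subsequence of $(h_j)$ converges in norm to a best approximation of $R$.*

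*(ii) Suppose that $x\mapsto R(x,\cdot)$ is constant on each set of a finite partition, and that $u\otimes v\ne0$ is best for $R$. Then $u$ is constant almost everywhere on each of these sets. The analogous statement holds for columns.*

*Proof.* (i) Let $h_j=u_j\otimes v_j$ satisfy $\|R-h_j\|\to E_1(R)$. This covers both claims, since $E_1$ is 1-Lipschitz. Rescale so that $\|u_j\|=\|v_j\|$, and pass to a subsequence with weak limits $u$ and $v$. Testing against products, whose span is dense in $L_q$, shows that $h_j\rightharpoonup u\otimes v$. Weak lower semicontinuity gives $\|R-u\otimes v\|=E_1(R)$. The sequence $R-h_j$ converges weakly and its norms converge to the norm of the limit, so it converges in $L_p$.

(ii) On each set, $a\mapsto\|R(x,\cdot)-av\|^p$ is one fixed, strictly convex, coercive function. Optimality forces $u(x)$ to equal its unique minimizer almost everywhere. ∎

### Proposition 1

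*Proof.* For $p\ge2$, the function $\frac12\|\cdot\|^2$ is $(p-1)$-smooth on $L_p$, that is,
$$\|R-h\|^2\le\|R\|^2-2\|R\|\langle\phi_R,h\rangle+(p-1)\|h\|^2 .$$
Take $R=R_t$ and $h=\frac{\gamma_t\|R_t\|}{p-1}\,u\otimes v$ with $\|u\|=\|v\|=1$. By optimality, $\|R_{t+1}\|\le\|R_t-h\|$. Letting $\langle\phi_{R_t},u\otimes v\rangle$ tend to $\gamma_t$ gives the claim. ∎

### Proposition 2

We use the theorem of Lewis [1978]. Every $k$-dimensional subspace of $L_p(\nu)$ has a basis $\mathbf v=(v_1,\dots,v_k)^\top$ such that
$$\int|\mathbf v|^{p-2}\,\mathbf v\mathbf v^\top\,d\nu=I_k,\qquad\text{and hence}\qquad\int|\mathbf v|^p\,d\nu=k. \tag{3}$$
The integrand is taken to be zero where $\mathbf v=0$.

**Lemma 9.** *Let $V=L_p(\nu;\mathcal U)$ be as in Section 3.3. If $\phi\in V^*$ and $\operatorname{rank}Z\le k$, then*
$$\langle\phi,Z\rangle\le\tau\sqrt{(p-1)k}\;s(\phi)\|Z\|.$$

*Proof.* We may assume that the rank is exactly $k\geq1$. Choose a basis satisfying (3) for the span of the right factors, and write $Z(y)=U\mathbf v(y)$ with $U:\mathbb R^k\to\mathcal U$ linear. For a standard Gaussian vector $g\in\mathbb R^k$, we have $Z=\mathbb E[(Ug)\otimes(g^\top\mathbf v)]$. Therefore
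$$\langle\phi,Z\rangle\le s(\phi)\,\big(\mathbb E\|Ug\|^2\big)^{1/2}\big(\mathbb E\|g^\top\mathbf v\|^p\big)^{1/p}. \tag{4}$$
By (3), the last factor equals $(\mathbb E|g_1|^p)^{1/p}k^{1/p}$, which is at most $\sqrt{p-1}\,k^{1/p}$.

For $w\in L_2(\nu;\mathbb R^k)$, let $g_w$ be a centred Gaussian vector with covariance $\int ww^\top d\nu$. Then $\mathbb E\|Ug_w\|^2\le\tau^2\int\|Uw\|^2d\nu$. For simple $w$ this is Definition 1, and the general case follows by $L_2$ approximation. Take $w=|\mathbf v|^{p/2-1}\mathbf v$, for which the covariance is $I_k$. Hölder's inequality gives
$$\mathbb E\|Ug\|^2\le\tau^2\int\|Z(y)\|^2|\mathbf v(y)|^{p-2}d\nu\le\tau^2\|Z\|^2k^{1-2/p}.$$
Substituting into (4) proves the lemma. ∎

*Proof of Proposition 2.* Assume that the rank is exactly $k\ge1$, and write $Z(x,y)=\mathbf u(x)^\top\mathbf v(y)$ with $\mathbf v$ as in (3).

Let $p\ge2$. The space $L_p$ has type 2 with $\tau\le\sqrt{p-1}$, so Lemma 9 gives the constant $p-1$.

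For the constant $K_G$, note that (3) and Hölder's inequality give
$$|\mathbf u(x)|^2=\int Z(x,y)^2|\mathbf v(y)|^{p-2}dy\le\|Z(x,\cdot)\|^2k^{1-2/p}.$$
Hence $\big\||\mathbf u|\big\|\,\big\||\mathbf v|\big\|\le\sqrt k\,\|Z\|$. Grothendieck's inequality (see [Krivine, 1979]) states that, for an integrable kernel $\kappa$ and measurable maps $\mathbf a,\mathbf b$ into the Euclidean unit ball,
$$\iint\kappa(x,y)\,\mathbf a(x)^\top\mathbf b(y)\le K_G\sup_{\|a\|_\infty,\|b\|_\infty\le1}\iint\kappa(x,y)\,a(x)b(y).$$
Apply it with $\kappa=\phi\cdot(|\mathbf u|\otimes|\mathbf v|)$, $\mathbf a=\mathbf u/|\mathbf u|$ and $\mathbf b=\mathbf v/|\mathbf v|$. The left side is $\langle\phi,Z\rangle$, and the supremum is at most $s(\phi)\big\||\mathbf u|\big\|\,\big\||\mathbf v|\big\|$.

Now let $p<2$. By (3),
$$Z=\int|\mathbf v(y)|^{p-2}\,Z(\cdot,y)\otimes\big(\mathbf v(y)^\top\mathbf v(\cdot)\big)\,dy .$$
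Hölder's inequality for the measure $|\mathbf v|^pdy$ gives $\|a^\top\mathbf v\|\le k^{1/p-1/2}|a|$ for all $a\in\mathbb R^k$. Thus
$$\langle\phi,Z\rangle\le s(\phi)\,k^{1/p-1/2}\int\|Z(\cdot,y)\|\,|\mathbf v(y)|^{p-1}dy\le s(\phi)\,k^{1/p-1/2+1/q}\|Z\|.$$
The exponent equals $1/2$. ∎

### Theorem 3

*Proof.* We may assume that $\|R_T\|>\lambda E_r(O)$. Choose $W$ of rank at most $r$ with $\lambda\|O-W\|\le\|R_T\|$. For $t\le T$, put
$$Z_t=W-X_t=R_t-(O-W).$$
This function has rank at most $t+r$. Since $\|R_t\|\ge\|R_T\|$,
$$\langle\phi_{R_t},Z_t\rangle\ge(1-1/\lambda)\|R_t\|,\qquad\|Z_t\|\le(1+1/\lambda)\|R_t\|.$$
Proposition 2 gives
$$\gamma_t\ge\frac{\lambda-1}{\lambda+1}\cdot\frac1{K_p\sqrt{t+r}}.$$
By Proposition 1,
$$\|R_T\|^2\le\|R_S\|^2\exp\Big(-2\beta\sum_{t=S}^{T-1}\frac1{t+r}\Big)\le\|R_S\|^2\Big(\frac{S+r}{T+r}\Big)^{2\beta}.$$
This proves (1).

Taking $S=0$ and $\lambda=2$, we obtain $\lim_T\|R_T\|\le2E_r(O)$ for every $r$. Since $E_r(O)\to0$, the limit is zero. ∎

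### Corollary 4

*Proof.* Suppose that $E_r(O)\le Mr^{-\alpha}$. Choose $\lambda$ so that $\beta>\alpha$, and then an integer $b\ge2$ with $(2/(b+1))^\beta\le b^{-\alpha}$. Inequality (1) with $S=r=b^j$ and $T=b^{j+1}$ gives
$$\|R_{b^{j+1}}\|\le\max\{\lambda Mb^{-j\alpha},\ b^{-\alpha}\|R_{b^j}\|\}.$$
By induction, $\|R_{b^j}\|\le\max\{\lambda Mb^\alpha,\|O\|\}\,b^{-j\alpha}$. Monotonicity covers the remaining indices. ∎

### Theorem 5

*Proof.* Write $s_t=s(\nabla f(X_t))$. The objective does not increase, so $\|X_t\|\le D$ and $s_t\le L$. For unit $u,v$, the step $-(s_t/L)\,u\otimes v$ stays in the ball of radius $D+1$. Hence
$$f\Big(X_t-\frac{s_t}Lu\otimes v\Big)\le f(X_t)-\frac{s_t}L\langle\nabla f(X_t),u\otimes v\rangle+\frac{s_t^2}{2L}.$$
Taking the infimum over $u,v$ shows that exact rank-one minimization satisfies (2).

Let $A_t=f(X_t)-f(W)$, and assume that $A_T>0$, since otherwise the bound is immediate. Convexity and Lemma 9 give
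$$A_t\le\langle\nabla f(X_t),X_t-W\rangle\le\tau\sqrt{(p-1)(t+r)}\;s_t\,(D+\|W\|).$$
Put $C=2L\tau^2(p-1)(D+\|W\|)^2$. For $t<T$, condition (2) yields $A_{t+1}\le A_t-A_t^2/(C(t+r))$, and therefore
$$\frac1{A_{t+1}}\ge\frac1{A_t}+\frac1{C(t+r)}.$$
Summing proves the bound. Simple functions have finite rank and are dense in $V$, so $f(X_T)\to\inf_V f$. ∎

### Theorem 6

We first construct the matrix used for the upper bound when $1<p<2$. Finite sets carry the uniform probability measure, and a *rectangle* is a product of two subsets.

Let $d$ be a large multiple of 4, and define
$$G=\Big\{x\in\{\pm1\}^d:\prod_ix_i=1\Big\},\qquad A(x,y)=\frac{x^\top y}{\sqrt d}\quad(x,y\in G),\qquad B=\frac A{\|A\|}.$$
Then $\operatorname{rank}B\le d$. The coordinates of a random point of $G$ are 4-wise independent, so $\mathbb EA^2=1$ and $\mathbb EA^4\le3$. It follows that $\|A\|\ge\|A\|_1\ge3^{-1/2}$, and hence $|B|\le\sqrt{3d}$.

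We use three published results.

- **Hypercontractivity** [Bonami, 1970]. A polynomial $P$ of degree at most $\ell$ on $\{\pm1\}^d$ satisfies $\|P\|_q\le(q-1)^{\ell/2}\|P\|_2$ for $q\ge2$.
- **Tensorization** [Beckner, 1975]. If $1\le a\le b<\infty$ and a kernel has norm $N$ as an operator from $L_a$ to $L_b$, then its $k$th tensor power has norm at most $N^k$.
- **Forbidden intersections** [Frankl and Rödl, 1987]. There is $\varepsilon>0$ with the following property for large $d$. Let $l\in[0.1d,0.4d]$ be an integer. If two families $P,Q$ of subsets of $\{1,\dots,d\}$ satisfy $\#(x\cap y)\ne l$ for all $x\in P$ and $y\in Q$, then $\#P\cdot\#Q\le(4-\varepsilon)^d$.

**Lemma 10.** *We have $s(\phi_B)\le C_0d^{-1/2}$, where $C_0\ge1$ depends only on $p$.*

*Proof.* On $\{\pm1\}^d$, let $\psi(z)=\operatorname{sign}(a)|a|^{p-1}$ with $a=\sum_iz_i/\sqrt d$. The kernel $\phi_B(x,y)$ is a bounded multiple of $\psi(x_1y_1,\dots,x_dy_d)$, and $G$ is half of the cube. It therefore suffices to bound convolution with $\psi$ as an operator from $L_p$ to $L_q$ on the whole cube. Implied constants below depend only on $p$.

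We have $\|\psi\|_2\le\|\psi\|_q\le1$. By symmetry, all Walsh coefficients of $\psi$ of degree $\ell$ have the same value $b_\ell$. Parseval's identity gives $|b_\ell|\le\binom d\ell^{-1/2}$. Since $\psi$ is odd and $d$ is even, $b_0=b_d=0$.

Put $m=\lceil q\rceil$, and consider a degree $\ell$ with $1\le\min\{\ell,d-\ell\}<m$. By hypercontractivity, the projection onto this degree has norm at most $(q-1)^{m/2}$ from $L_2$ to $L_q$. For $\ell$ near $d$, one first multiplies by $z_1\cdots z_d$. By duality, the projection has norm at most $(q-1)^m$ from $L_p$ to $L_q$. As $|b_\ell|\le d^{-1/2}$, these degrees contribute $\mathcal O(d^{-1/2})$ in total.

Let $\psi'$ be the remaining part of $\psi$. Convolution with $\psi'$ has norm $\mathcal O(d^{-m/2})$ on $L_2$. Also,
$$\|\psi'\|_q\le1+2m(q-1)^{m/2}.$$
By Young's inequality, the same operator has norm $\mathcal O(1)$ from $L_{2q/(2q-1)}$ to $L_{2q}$. Riesz–Thorin interpolation, with weight $1/(q-1)$ on the $L_2$ bound, shows that its norm from $L_p$ to $L_q$ is $\mathcal O(d^{-m/(2q-2)})=\mathcal O(d^{-1/2})$. ∎

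**Lemma 11.** *There are an absolute constant $c>0$ and a constant $C_d$ with the following property, for all large $d$ and all $k\geq 1$. If $B^{\otimes k}$ is nonzero on at least half of a rectangle in $G^k\times G^k$, then the rectangle has measure at most $C_d(2e^{-cd})^k$.*

*Proof.* Identify $x\in G$ with its set of negative coordinates, which has even size. Then $B(x,y)=0$ exactly when
$$\#(x\cap y)=\frac{\#x+\#y}2-\frac d4 .$$
The right side is an integer, and it lies in $[0.15d,0.35d]$ when both sizes lie in $[0.4d,0.6d]$. Apply the Frankl–Rödl theorem to each such pair of sizes. The other sizes have exponentially small measure. Thus every rectangle in $G\times G$ on which $B$ has no zero has measure at most $e^{-cd}$.

Let $\chi$ be the indicator of $\{B\ne0\}$. For probability densities $a,b$ on $G$ and $0<\theta\le1/2$, define
$$g_\theta(a,b)=\Big(\mathbb E\big[\chi\cdot(a\otimes b)^{1-\theta}\big]\Big)^{1/\theta}.$$
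This is continuous in $(a,b)$. It is the $L_\theta$ mean of $\chi/(a\otimes b)$ under the density $a\otimes b$, so it is nondecreasing in $\theta$.

If the support of $a\otimes b$ contains a zero of $B$, then $g_\theta(a,b)\to0$ as $\theta\to0$. Otherwise $g_\theta(a,b)$ is at most the corresponding $L_1$ mean. That mean is the measure of the support, which is at most $e^{-cd}$. The open sets $\{g_\theta<2e^{-cd}\}$ therefore increase as $\theta\downarrow0$ and cover the compact set of pairs $(a,b)$. Hence a single $\theta$ works for all pairs.

For this $\theta$, the kernel $\chi$ has norm at most $(2e^{-cd})^\theta$ from $L_{1/(1-\theta)}$ to $L_{1/\theta}$. By tensorization, a rectangle of measure $\mu$ as in the statement satisfies
$$\mu/2\le(2e^{-cd})^{\theta k}\mu^{1-\theta}.$$
This gives the claim with $C_d=2^{1/\theta}$. ∎

*Proof of Theorem 6.* **Lower bounds.** Let $\|O\|=1$ and $\operatorname{rank}O\le r$. Proposition 2 with $Z=O$ gives $\gamma:=s(\phi_O)\ge1/(K_p\sqrt r)$.

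For $p\ge2$, Proposition 1 gives $E_1(O)^p\le e^{-\gamma^2/2}$. Therefore
$$1-E_1(O)^p\ge\frac1{1+2K_p^2r}\ge\frac1{8r}.$$

For $p<2$, integrate the scalar inequality
$$|a-b|^p\le|a|^p-p\operatorname{sign}(a)|a|^{p-1}b+2|b|^p.$$
Optimizing over rank-one terms of norm $\eta$ yields
$$1-E_1(O)^p\ge\max_{\eta\ge0}(p\gamma\eta-2\eta^p)=(p-1)2^{-1/(p-1)}\gamma^q.$$

**Upper bound for $p\ge2$.** Let $n$ be the largest power of two not exceeding $r$. View an $n\times n$ Hadamard matrix as a step function $O$. Then $\|O\|=1$, and every rank-one $h$ satisfies
$$\|O-h\|\ge\|O-h\|_2\ge(1-1/n)^{1/2}.$$
Hence $\rho_p(r)\le p/(2n)\le p/r$.

**Upper bound for $p<2$.** Fix $\xi>0$. Choose $d$ so large that $C_0^q\le d^{\xi}$ and $6de^{-cd}\le d^{-q/2}$. View $O=B^{\otimes k}$ as a step function, and put $r=d^k$. By Lemma 10 and tensorization,
$$\|O\|=1,\qquad\operatorname{rank}O\le r,\qquad s(\phi_O)^q\le r^{-q/2+\xi}.$$
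Implied constants below may depend on $p$ and $d$, but not on $k$.

Let $h=u\otimes v$ be a best approximation of $O$. By Lemma 8, $u$ and $v$ are functions on $G^k$. Since $\|h\|\le2$, we may assume that $\|u\|,\|v\|\le2$. Their entries are then at most $2^{dk+1}$ in absolute value. The decrease in loss is the integral of $\Delta=|O|^p-|O-h|^p$. Pointwise,
$$\Delta\le|O|^p\qquad\text{and}\qquad\Delta\le p\,\phi_Oh-\mathbf 1_{\{O=0\}}|h|^p, \tag{5}$$
where the second bound follows from convexity.

Put $\delta=r^{-q/2}$. By (5) and Hölder's inequality, the set where $|u|\le\delta$ or $|v|\le\delta$ contributes at most $4p\delta$. Split the rest into $\mathcal O(k^2)$ rectangles $Q$ on which $|u|$ and $|v|$ each vary by a factor of at most two. There are two cases.

If $O$ vanishes on at least half of $Q$, let $\eta=\|h\mathbf 1_Q\|$. Then $\int_{Q\cap\{O=0\}}|h|^p\ge\eta^p/32$. Since $h\mathbf 1_Q$ has rank one, (5) gives
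$$\int_Q\Delta\le p\,s(\phi_O)\,\eta-\eta^p/32\le\mathcal O\big(s(\phi_O)^q\big).$$

Otherwise, Lemma 11 and the bound $|O|^p\le(3d)^k$ give
$$\int_Q\Delta\le C_d(6de^{-cd})^k\le C_d\,r^{-q/2}.$$

Adding the contributions, we obtain $\rho_p(r)=\mathcal O(k^2r^{-q/2+\xi})$ for $r=d^k$. Since $\rho_p$ is nonincreasing and $\xi$ is arbitrary, the bound follows for all $r$. ∎

### Theorem 7

*Proof.* Let $e_T(O)$ be the supremum of $\|R_T\|$ over all runs with target $O$.

Suppose that $O^{(j)}\to O$, and choose a run for each $O^{(j)}$. Applying Lemma 8(i) $T$ times, we find within any subsequence a further subsequence whose first $T$ steps converge to those of a run for $O$. Thus $e_T$ is upper semicontinuous, and
$$\mathcal G=\bigcap_{n\ge1}\bigcup_{T\ge1}\{O:e_T(O)<1/n\}$$
is a $G_\delta$ set. Every run with target in $\mathcal G$ converges to that target.

It remains to show that $\mathcal G$ is dense. Suppose that $x\mapsto O(x,\cdot)$ is constant on each of $m$ intervals that partition $[0,1]$. By Lemma 8(ii), every residual has the same property. Removing the heaviest of the $m$ strips is a rank-one step, so
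$$\|R_{t+1}\|^p\le(1-1/m)\|R_t\|^p$$
along every run. Hence $O\in\mathcal G$. Such functions are dense in $L_p([0,1]^2)$. ∎
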